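# Explaining Multi-Criteria Models under Any Symmetry Group: Symmetrized Extended Owen Values Are Optimal up to a Polynomial

Claude

*Autonomous unpublished manuscript*

## Abstract

An influence index shares the difference of scores between two alternatives among $n$ attributes. The Shapley value is fully symmetric and needs exponentially many evaluations of the model. Its extension to trees of criteria keeps fewer symmetries and can be much cheaper. We determine this trade-off, up to a polynomial, for every permutation group $G$ of the attributes. Consider indices that are efficient, vanish on null attributes and commute with $G$, computed exactly and deterministically on arbitrary black-box models. The least worst-case number of evaluations lies between $2^{c\Lambda(G)}/\sqrt n$ and $(n2^{\Lambda(G)})^{C}$. Here $c,C>0$ are absolute constants and $\Lambda(G)$ is an explicit sum over the non-abelian composition factors of $G$. The lower bound covers non-linear indices and adaptive algorithms. The upper bound is attained by averaging over $G$ the extended Owen value of one binary tree. The proofs use published consequences of the classification of finite simple groups.

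## 1 Introduction

Labreuche and Fossier [2018] explain a multi-criteria decision by an extension of the Shapley value to trees. Their index treats attributes symmetrically only as far as the tree does, and this restriction also makes it affordable. However, the symmetry that a user expects need not be that of a tree.

**Example 1** *A surveillance model scores a fleet of $k\ge 9$ ships. It has one attribute for each pair of ships, measuring the suspicion of a rendezvous. Renumbering the ships should only renumber the explanation. The only tree invariant under all renumberings is the flat one, whose index is the Shapley value and involves $2^{k(k-1)/2}$ coalitions.* ■

For a prescribed group of symmetries, three questions arise.

**Q1 (Price):** How many evaluations of the model does an explanation need?

**Q2 (Method):** Can some other index, possibly non-linear, be much cheaper than those built from trees?

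**Q3 (Tractability):** For which groups do polynomially many evaluations suffice?

We answer them for exact, deterministic computation on black-box models, under the three axioms of Sect. 4. The contributions are the following.

- An explicit quantity $\Lambda(G)$ gives the optimal cost for every group $G$, up to a fixed power and a factor polynomial in $n$ (Sect. 5).
- This cost is reached by symmetrizing the extended Owen value of a suitable binary tree (Sect. 5).
- The matching lower bound assumes neither additivity nor continuity (Sect. 6). Its combinatorial core is a theorem on hypergraphs. For $r\le k/2$, any passage from the empty to the complete $r$-uniform hypergraph on $k$ vertices, adding or deleting one edge at a time, visits a hypergraph with $(1+r)^{\Omega(k)}$ distinct relabelings.
- The formula is evaluated on trees, tables, graphs and other structures (Sect. 7).

## 2 Model and Notations

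### 2.1 Indices and Their Cost

Let $N$ be a set of $n\ge2$ attributes. A utility model $U$ and two alternatives $x,y$ define the *game* $v(S)=U(y_S,x_{-S})-U(x)$, $S\subseteq N$. The model is a black box, so $v$ may be any real function with $v(\varnothing)=0$.

An *index* maps each game $v$ to a vector $I(v)\in\mathbb R^N$. Its *cost* is the least number of values $v(S)$ that a deterministic, adaptive algorithm must read, in the worst case, to output $I(v)$.

### 2.2 Extended Owen Value

Let $T$ be a rooted tree with leaves $N$. The extended Owen value $I^T_i(v)$ is the mean marginal contribution of $i$ over the orderings in which the leaves below each node are consecutive.

Suppose that $T$ is binary, and let $B_1,\dots,B_\ell$ be the leaf sets of the subtrees hanging off the path from the root to $i$. Then

$$I_i^T(v)=2^{-\ell}\sum_{S}\big(v(S\cup\{i\})-v(S)\big),\tag{1}$$

where $S$ ranges over the $2^\ell$ unions of sets $B_j$.

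### 2.3 Permutation Groups

Logarithms are in base 2, and implied constants are absolute. Groups are finite, and actions need not be faithful. If $G$ acts on $X$, we write $G\alpha$ for an orbit, $X/G$ for the set of orbits, and $G_S$ for the stabilizer of a set $S$. Let $a(G)$ be the product of the orders of the abelian composition factors of $G$.

If $G$ is transitive and $|X|>1$, a *primitive quotient* is the group $P=G/K$ induced on a system of maximal blocks. We use the following results, where $P$ is primitive of degree $d$.

- **F1.** $a(P)\le d^4$ [Pyber, 1993, Thm. 2.10; Guralnick *et al.*, 2017]. Moreover, $P$ has at most $\frac83\log d$ composition factors [Glasby *et al.*, 2018, Thm. 1.3].
- **F2.** Either $P\ge\mathrm{Alt}(d)$ or $|P|\le4^d$ [Praeger and Saxl, 1980].
- **F3.** If the alternating and classical composition factors of $P$ have bounded degree and dimension respectively, then $|P|\le d^{O(1)}$ [Babai *et al.*, 1982].
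- **F4.** If $P\cong\mathrm{PSL}(\ell,q)$ with $\ell\ge6$, then either $|P|<d^9$ or a point stabilizer fixes a proper non-zero subspace of $\mathbb F_q^\ell$ [Liebeck, 1984].
- **F5.** Non-abelian simple groups have solvable outer automorphism groups. A subdirect subgroup of a product of such groups is a direct product of full diagonal subgroups, over the parts of a partition of the factors [Scott, 1980; Dixon and Mortimer, 1996].

### 2.4 Atoms

An *atom* of $G$ is a perfect subnormal subgroup $A$ with a unique maximal normal subgroup $A^*$. Its *head* is the simple group $A/A^*$. The next lemma goes back to Wielandt [1939].

**Lemma 1** *Let $K\trianglelefteq G$.*

*(a) If $G/K$ is non-abelian simple, exactly one atom $A$ of $G$ is not contained in $K$. It is the least normal subgroup of $G$ not contained in $K$, and $A^*=A\cap K$.*

*(b) Atoms correspond bijectively to the non-abelian factors of any composition series. The atoms of $G$ inside $K$ are those of $K$. The others correspond to the atoms of $G/K$ by $A\mapsto AK/K$, which preserves heads and normality in both directions.*

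*Proof.* (a) If two normal subgroups map onto $G/K$, so does their commutator. Hence there is a least such subgroup $A$, and it is perfect. The least normal subgroup of $A$ not contained in $K$ is normalized by $G$, so it equals $A$. Thus $A$ is an atom with $A^*=A\cap K$.

Let $B=B_m\trianglelefteq\dots\trianglelefteq B_0=G$ be an atom not contained in $K$. Each $B_j$ maps onto $G/K$. If $A\le B_{j-1}$, then $A\cap B_j$ is normal in $A$ and contains $[A,B_j]\not\le K$, so $A\le B_j$. Hence $A\trianglelefteq B$ and $A\not\le B\cap K=B^*$, which gives $A=B$.

(b) Apply (a) to consecutive terms of a composition series, chosen through $K$ for the last two claims. The correspondence commutes with conjugation. ∎

## 3 Related Works

**Hierarchical Values.** The index $I^T$ extends the values of Shapley [1953] and Owen [1977], and coincides with the value of Winter [1989]. Its cost is bounded in [Labreuche and Fossier, 2018; Besner, 2020]. Labreuche [2022] accelerates it for Choquet integrals, and recent image explainers rely on it [Rashid *et al.*, 2026; Zhou *et al.*, 2026]. These works bound the cost of particular indices from above. Uribarri and Matakos [2026] prove lower bounds for the Shapley value on models of bounded interaction order. Here the index itself is free.

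**Restricted Symmetry.** Averages over orderings are the random-order values of Weber [1988]. Kubena and Franek [2012] classify the groups whose symmetry singles out the Shapley value among linear, efficient, null-respecting indices. Crabbé and van der Schaar [2023] use equivariance to assess explanations. Our subject is the cost of such symmetry.

**Proof Techniques.** Supports of subgroups are a standard tool for symmetric circuits [Anderson and Dawar, 2017]. The closest result to Theorem 4 that we know is that ordered partitions of the hypercube into small classes have super-polynomial orbits [Pago, 2021]. We need a large orbit for a single set, along a non-monotone sequence, with the right order of exponent. The recursion on primitive quotients follows Luks [1982]. Theorem 3 uses the classical fact that certificates for different outputs must conflict. The weighting of restrictions in Sect. 6.2 is borrowed from spread approximations [Kupavskii and Zakharov, 2024].

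## 4 Axiomatic Properties

Fix $G\le\mathrm{Sym}(N)$. We impose few properties, so that the lower bound applies widely.

**Property #1: Null Attribute.** An attribute that never affects the score receives nothing.

> **NA:** If $v(S\cup\{i\})=v(S)$ for all $S$, then $I_i(v)=0$.

**Property #2: Efficiency.** The whole difference of scores is explained.

> **EFF:** $\sum_{i\in N}I_i(v)=v(N)$.

**Property #3: Symmetry.** Admissible renamings only rename the explanation. Set $(gv)(S)=v(g^{-1}S)$.

> **SYM:** $I_{gi}(gv)=I_i(v)$ for all $g\in G$ and $i\in N$.

The game itself need not be symmetric. We denote by $\kappa(G)$ the least cost of an index satisfying **NA**, **EFF** and **SYM**.

## 5 Expression of the Optimal Cost

### 5.1 Main Result

Let $k\ge7$. Call $J\subseteq[k]$ *small* if $|J|<k^{1/3}$, and let $\mathrm{Alt}_{(J)}$ be its pointwise stabilizer in $\mathrm{Alt}(k)$.

Let $A$ be an atom with head $\mathrm{Alt}(k)$. For small $J$, Lemma 1 shows that the preimage of $\mathrm{Alt}_{(J)}$ in $A$ has a unique atom $A[J]$ not contained in $A^*$. Note that $A[\varnothing]=A$. For a point $\alpha$, let $\rho(A,\alpha)$ be the least size of a small $J$ such that $A[J]$ fixes $\alpha$, or $k^{1/3}$ if there is none.

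The *weight* of an atom at $\alpha$ is

$$\lambda(A,\alpha)=\begin{cases}k\log\big(1+\rho(A,\alpha)\big)&\text{if its head is }\mathrm{Alt}(k),\ k\ge7,\\ \log|A/A^*|&\text{if it has another head and moves }\alpha,\\0&\text{otherwise.}\end{cases}$$

Its *full weight* $\lambda(A)$ is $k\log(1+k^{1/3})$ in the first case and $\log|A/A^*|$ in the others. Thus $\lambda(A,\alpha)\le\lambda(A)\le\log|A/A^*|\le3\lambda(A)$. Put

$$\Lambda(G,\alpha)=\sum_{A\text{ atom of }G}\lambda(A,\alpha),\qquad\Lambda(G)=\max_{i\in N}\Lambda(G,i).$$

**Example 2 (Ex. 1 cont.)** *The only atom of $\mathrm{Sym}(k)$ is $A=\mathrm{Alt}(k)$. The group $A[J]$ fixes a pair exactly when $J$ contains it. Hence $\Lambda(G)=k\log3$.* ■

The *symmetrized extended Owen value* of a tree $T$ is

$$I^{T,G}=\frac1{|G|}\sum_{g\in G}I^{gT}.$$

It averages marginal contributions over a $G$-invariant distribution of orderings. So it satisfies the three axioms, is additive, and is non-negative on monotone games.

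**Theorem 1** *There are absolute constants $c,C>0$ such that every $G\le\mathrm{Sym}(N)$ admits a binary tree $T$ with*

$$\frac{2^{c\Lambda(G)}}{\sqrt n}\ \le\ \kappa(G)\ \le\ \mathrm{cost}\big(I^{T,G}\big)\ \le\ \big(n\,2^{\Lambda(G)}\big)^{C}.$$

We prove the upper bound now, and the lower bound in Sect. 6.

### 5.2 Construction of the Tree

For small $J,J'$, the groups $\mathrm{Alt}_{(J)}$ and $\mathrm{Alt}_{(J')}$ generate $\mathrm{Alt}_{(J\cap J')}$. So if $R\le\mathrm{Alt}(k)$ contains some $\mathrm{Alt}_{(J)}$ with $J$ small, there is a least such $J$. We call it the *support* of $R$; it is $R$-invariant. Let $\rho(R)$ be its size, or $k^{1/3}$ if $R$ has no support.

**Lemma 2** *Let $G/K=\mathrm{Alt}(k)$ with $k\ge7$, and let $A$ be the atom not contained in $K$. For small $J$, let $G^J$ be the preimage of $\mathrm{Alt}_{(J)}$. Then $A[J]$ is the atom of $G^J$ not contained in $K$. Moreover, the following are equivalent:*

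*(i) $A[J]$ fixes $\alpha$;*

*(ii) $A[J]$ fixes $K\alpha$ pointwise;*

*(iii) $\mathrm{Alt}_{(J)}\le L_\alpha$, where $L_\alpha$ is the image in $G/K$ of the pointwise stabilizer of $K\alpha$.*

*Proof.* The first claim follows from $A[J]\trianglelefteq A\cap G^J\trianglelefteq G^J$. By Lemma 1, $K$ normalizes $A[J]$, so (i) implies (ii). Clearly (ii) implies (iii). Under (iii), the pointwise stabilizer of $K\alpha$ in $G^J$ maps onto $G^J/K$ and is normalized by $K$. It is therefore normal in $G^J$ and contains $A[J]$. ∎

A *scheme* for a transitive action $(G,X)$ is defined recursively. If $X=\{\alpha\}$, stop and set $H_\alpha=G$. Otherwise choose $H\le G$, and a scheme for $(H,O)$ for each $H$-orbit $O$. Let $h(G,X)$ be the minimum over schemes of $\max_\alpha\log|G:H_\alpha|$. Taking images and preimages shows that $h$ depends only on the group induced on $X$.

**Theorem 2** *For $G$ transitive on $X$ and $\alpha\in X$, we have $h(G,X)\le O(\Lambda(G,\alpha))+4\log|X|$.*

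*Proof.* We use induction on $|X|$. Take a primitive quotient $G/K$ of degree $d$, so that $|K\alpha|\le|X|/d$. Consider a step $G'\triangleright K'$ of a composition series from $G$ down to $K$. We claim that

$$h(G',G'\alpha)-h(K',K'\alpha)\tag{2}$$

is at most $\log|G'/K'|$ for an abelian step, and at most $O(\lambda(A,\alpha))$ for a step with atom $A$. Summing and using F1 then completes the induction.

All $K'$-orbits in $G'\alpha$ have the same value of $h$, by conjugation. Choosing $H=K'$ thus bounds (2) by $\log|G'/K'|$. This settles abelian steps and atoms of full weight. If $A$ fixes $\alpha$, it acts trivially on $G'\alpha$, and (2) vanishes since $G'=AK'$.

There remains $G'/K'=\mathrm{Alt}(k)$ with $1\le r=\rho(A,\alpha)<k^{1/3}$. For $\beta\in G'\alpha$, let $J(\beta)$ be the support of $L_\beta$. It has size $r$, and $J(g\beta)=gJ(\beta)$.

We maintain a partition of $[k]$, initially trivial. The current subgroup consists of the elements of $G'$ preserving every part. The parts that meet $J(\beta)$ are the same for all $\beta$ in the current orbit. Halve each of them that is not a singleton, pass to the new subgroup and its orbits, and repeat. Halving a part of size $m$ multiplies the index by at most $2^m$. The logarithm of the final index is thus at most

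$$\sum_{0\le j<\lceil\log k\rceil}\min\big(k,\ r\lceil k/2^j\rceil\big)=O\big(k\log(1+r)\big).$$

The final subgroup $H$ satisfies $K'\le H\le A[J(\beta)]K'$. By Lemma 2, $H$ and $K'$ have the same orbit through $\beta$ and induce the same group on it. This proves the claim. ∎

*Proof of the upper bound in Theorem 1.* Take optimal schemes for the orbits of $G$, and let $h$ be the largest of their values. The successive orbits form a tree with root $N$ and singleton leaves. Contract unary nodes, and replace each node with $m$ children by a binary tree of depth $\lceil\log m\rceil\le2\log m$. Call the result $T$.

A subgroup of index $m$ splits an orbit into at most $m$ orbits. So $T$ has depth at most $2(\log n+h)$. Each coalition in (1) is invariant under $H_i$, and thus has at most $2^h$ images under $G$. Hence $I^{T,G}$ depends on at most $n\cdot2(n2^h)^2\cdot2^h$ coalitions. Theorem 2 concludes. ∎

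## 6 Computational Complexity Analysis

### 6.1 From Indices to Sweeps

Let $G$ act on $X\neq\varnothing$. A *step* is a pair $(S,\alpha)$ with $S\subseteq X$ and $\alpha\in X\setminus S$. It joins $S$ and $S\cup\{\alpha\}$, and its *price* is the size of its $G$-orbit. A *sweep* is a walk from $\varnothing$ to $X$, using steps in either direction. The *width* $w(G,X)$ is the logarithm of the least possible maximum price along a sweep.

A set is *early* if it can be joined to $\varnothing$ by steps of price less than $2^{w(G,X)}$. Thus $\varnothing$ is early and $X$ is not.

**Theorem 3** *For every orbit $X$ of $G$ on $N$, we have $\kappa(G)^2\ge2^{w(G,X)}/n$.*

*Proof.* Write $w=w(G,X)$. Let $I$ satisfy the axioms and have cost $q$, with $q^2<2^w/n$. Set $v(S)=0$ if $S\cap X$ is early, and $v(S)=1$ otherwise. This game is $G$-invariant, so the axioms give $I_j(v)=1/|X|$ for all $j\in X$.

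Fix $i\in X$ and set $v'(S)=v(S\setminus\{i\})$, so that $I_i(v')=0$. Call $S$ *disputed* if $v(S)\ne v'(S)$. In that case the step $((S\cap X)\setminus\{i\},i)$ has price at least $2^w$. So $S$ has at least $2^w/n$ images under $G$.

Let $\mathcal Q,\mathcal Q'$ be the families of coalitions read on $v,v'$. By a union bound, there is $g\in G$ such that $g\mathcal Q$ contains no disputed member of $\mathcal Q'$. Let $u$ equal $v'$ on $\mathcal Q'$ and $v$ elsewhere. The algorithm runs on $u$ as on $v'$, so $I_i(u)=0$. It runs on $g^{-1}u$ as on $v$, so **SYM** gives $I_i(u)=1/|X|$, a contradiction. ∎

The next inequalities have no error term, so they can be iterated to any depth.

**Lemma 3** *(a) Let $H\le G$, let $X'\subseteq X$ be non-empty and $H$-invariant, and let $\pi:X'\to X''$ be an $H$-equivariant surjection. Then $w(G,X)\ge w(H,X'')$.*

*(b) If $G$ is transitive and $B$ belongs to a system of $d$ blocks, then $w(G,X)\ge\log d+w(G_B,B)$. In particular $w(G,X)\ge\log|X|$.*

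*(c) If $G$ is transitive and $K\trianglelefteq G$, then $w(G,X)\ge w(G,X/K)+w(K,K\alpha)$.*

*Proof.* (a) The map $S\mapsto\pi(S\cap X')$ sends sweeps to sweeps, after deleting repetitions, and does not increase prices.

(b) Intersect a sweep with $B$. For $\alpha\in B$, the stabilizer of $(S,\alpha)$ lies in $G_B$ and fixes $(S\cap B,\alpha)$.

(c) All $K$-orbits have the same width. Let $\sigma(S)$ be the set of $K$-orbits $O$ such that $S\cap O$ is not early for $(K,O)$. The map $\sigma$ is $G$-equivariant and sends sweeps of $X$ to sweeps of $X/K$. So any sweep has a step $(S,\beta)$ whose image is a step of price at least $2^{w(G,X/K)}$.

Let $H$ be the stabilizer of $(S,\beta)$. Then $HK$ fixes the image step. Also $H\cap K$ fixes $(S\cap K\beta,\beta)$. This step has exactly one early end, so its price under $K$ is at least $2^{w(K,K\beta)}$. We conclude with $|G:H|=|G:HK|\,|K:H\cap K|$. ∎

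### 6.2 Sweeping a Complete Hypergraph

Let $F$ be a family of subsets of the vertex set $[k]$. Two vertices are *twins* in $F$ if their transposition preserves $F$. This is an equivalence relation.

**Lemma 4** *Suppose that a set $D$ of $m$ vertices meets each twin class of $F$ in at most $b\le m$ vertices. Then $F$ has at least $(m/(e^2b))^{m/2}$ images under $\mathrm{Sym}(k)$.*

*Proof.* The stabilizer $H$ of $F$ in $\mathrm{Sym}(D)$ permutes the traces of the twin classes on $D$. Say that $s$ traces are singletons and $t$ are larger. The subgroup $H_0$ fixing the larger ones pointwise has index at most $m^tb^{m-s-t}$. It contains no 3-cycle, since the vertices of a 3-cycle preserving $F$ are twins.

By Bochert's argument, $H_0$ has a base of size at most $s/2$ among the $s$ singletons. Indeed, if a smallest base $B$ were larger, some $g\ne1$ would move only points of $B$. For a point $a$ moved by $g$, some $g'\neq1$ would fix $B\setminus\{a\}$ pointwise, and $[g,g']$ would be a 3-cycle.

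Since $t+s/2\le m/2$, we get $|H|\le m^{t+s/2}b^{m-s-t}\le(mb)^{m/2}$. Finally $m!\ge(m/e)^m$. ∎

**Theorem 4** *For $k\ge3$ and $1\le r\le k/2$, the width of $\mathrm{Alt}(k)$ on $r$-subsets is $\Omega(k\log(1+r))$.*

The proof examines the sweep at finer and finer time scales. Each scale separates new pairs of vertices. Almost all separations persist, because the family changes little afterwards.

*Proof.* **Reductions.** Bounded $k$ is covered by Lemma 3(b). Passing to $\mathrm{Sym}(k)$ changes the width by at most 1. By keeping the sets that contain $r-r'$ given vertices, we may replace $(k,r)$ with $(k-r+r',r')$. The choice $r'=1$ gives width $\Omega(k)$, since a sweep visits a set containing half of the points. The choice $r'=\min(r,\lfloor\sqrt{k/2}\rfloor)$ then leaves only the case where $r$ is large and $k\ge r^2$. Put

$$p=r/k,\qquad\varepsilon=r^{-1/2},\qquad\gamma=r^{-1/4},\qquad\zeta=e^{-11\varepsilon r}.$$

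Let $F_0,F_1,\dots$ be a sweep. By Lemma 4, it suffices to find a time $u^*$ and at least $k/200$ vertices, no $\gamma k$ of which are pairwise twins in $F_{u^*}$.

**Windows.** A *window* consists of:

- a time interval $[s,t]$;
- disjoint vertex sets called *classes*, each of size at least $\gamma k/2$;
- a set $Y$ of vertices outside the classes;
- a family $\mathcal Z$ of $r$-sets, invariant under permutations inside the classes, whose members have exactly $Y$ as their part outside the classes.

Let $\delta$ be the number of members of $\mathcal Z$ on which $F_s$ and $F_t$ differ. The *value* of the window is $\delta(2p)^{-|Y|}/\binom kr$. It is at most $2^{-|Y|}$, since at most $p^{|Y|}\binom kr$ sets contain $Y$. We shall check that all our windows have value at least $e^{-0.3r}$. This implies $|Y|\le r/2$, and hence $\delta\ge e^{-0.3r}p^{-r/2}\ge e^r$.

For $a,b$ in one class, let $d_u(a,b)$ count the pairs $\{z,(a\,b)z\}\subseteq\mathcal Z$ having exactly one member in $F_u$. The transposition of the ends of a path is a product of the transpositions of its edges, each used at most twice. Therefore

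$$d_u(a_0,a_\ell)\le2\sum_{j=1}^{\ell}d_u(a_{j-1},a_j).\tag{3}$$

Set $\eta=\zeta\gamma^2\delta/(128k)$ and $\theta=8\eta/\gamma$. A time $u\in[s,t]$ is *flat* if one can delete from the classes a set $E_u$ of at most $\varepsilon k$ vertices so that $d_u\le\theta$ within each remaining class.

For a set $E$ of at most $2\varepsilon k$ vertices of the classes, an *$E$-cell* is an orbit on $\mathcal Z$ of $\prod_C\mathrm{Sym}(C\setminus E)$, where $C$ ranges over the classes. The *minority* of $F_u$ in a cell $\Gamma$ is $\min(|\Gamma\cap F_u|,|\Gamma\setminus F_u|)$.

Each cell is a Cartesian product of Johnson graphs. A non-trivial Johnson graph on a ground set of size $m$ has least positive Laplacian eigenvalue $m$ [Brouwer *et al.*, 1989, Sect. 9.1]. Here $m\ge\gamma k/4$. So the number of edges cut by $F_u$ in a cell is at least $\gamma k/8$ times its minority. If $u$ is flat and $E\supseteq E_u$, at most $k^2\theta/2$ edges are cut in total. Hence

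$$\text{the minorities of }F_u\text{ in the }E\text{-cells sum to at most }\zeta\delta/4.\tag{4}$$

We start with the whole sweep, the single class $[k]$, $Y=\varnothing$ and all $r$-sets. This window has value 1. We proceed in rounds of three stages. Each round starts with classes of size at least $\gamma k$.

**Stage 1: finding a non-flat time.** If the window has one, go to Stage 2. Otherwise put $E=E_s\cup E_t$. Call a cell $\Gamma$ *good* if the indicators of $F_s$ and $F_t$ on $\Gamma$ equal two opposite constants, with at most $\zeta|\Gamma|$ exceptions in total.

In any other $E$-cell, $F_s$ and $F_t$ differ on at most $\mu/\zeta$ sets, where $\mu$ is the sum of their minorities. By (4), the good $E$-cells contain at least $\delta/2$ sets.

A cell is determined by its trace $Y'$ on $E$ and by the number $r_C$ of vertices that its members have in each $C\setminus E$. There are at most $1/\gamma$ classes, and $\sum_{Y'\subseteq E}(2p)^{|Y'|}\le e^{4\varepsilon r}$. So some good cell satisfies

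$$|\Gamma|(2p)^{-|Y'|}\ge\tfrac12\delta\,(r+1)^{-1/\gamma}e^{-4\varepsilon r}.$$

Delete $E$ from the classes and add $Y'$ to $Y$. While some class has $r_C>2p|C|$, move a vertex of $C$ to $Y$ and keep only the members of $\Gamma$ containing it. This keeps a fraction $r_C/|C|>2p$ of $\Gamma$. By averaging, the vertex can be chosen so that the cell stays good. There are at most $r$ such moves, so the classes keep size at least $\gamma k/2$.

Take $\mathcal Z=\Gamma$, with the same interval. The new $\delta$ lies between $(1-\zeta)|\Gamma|$ and $|\Gamma|$. The value has thus been multiplied by at least $e^{-5\varepsilon r}$.

We claim that this new window has a non-flat time. For a set $E$ of at most $2\varepsilon k$ vertices of its classes, the members of $\Gamma$ avoiding $E$ form an $E$-cell $\Gamma_E$. Since $r_C\le2p|C|$ for every class,

$$|\Gamma_E|\ge(1-4p)^{|E|}|\Gamma|\ge e^{-10\varepsilon r}|\Gamma|>2\zeta|\Gamma|+1.\tag{5}$$

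Suppose that all times are flat. By (4), the indicator of $F_u$ equals a constant $c_u$ on $\Gamma_{E_u}$, with at most $\zeta|\Gamma|/4$ exceptions. Consecutive families differ in one set, so (5) with $E=E_u\cup E_{u+1}$ gives $c_u=c_{u+1}$. But (5) and the goodness of $\Gamma$ give $c_s\ne c_t$. This proves the claim.

**Stage 2: refining the classes.** Let $u$ be a non-flat time. Say that two vertices of a class are *close* if $d_u(a,b)\le\eta$. A vertex is *heavy* if at least $\gamma k$ vertices, itself included, are close to it. Link two heavy vertices if some vertex is close to both.

The new classes are the connected components of heavy vertices that have size at least $\gamma k$. The other vertices of the current classes are *retired*. Vertices deleted in Stage 1 do not count as retired. By construction,

$$\text{any set of at least }\gamma k\text{ pairwise close vertices lies in one new class.}\tag{6}$$

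On a shortest path of links, the vertices in even positions have disjoint sets of close vertices. Such a path has at most $2/\gamma$ links. By (3), $d_u\le8\eta/\gamma=\theta$ within each new class. Since $u$ is not flat, either more than $\varepsilon k$ vertices are retired, or some class contains two new classes.

If at least $k/100$ vertices have been retired overall, stop and set $u^*=u$.

**Stage 3: shortening the interval.** The family $F_u$ differs from $F_s$ or $F_t$ on at least $\delta/2$ members of $\mathcal Z$. Walk from $u$ towards that end, until the difference from $F_u$ on $\mathcal Z$ first reaches $\lceil\zeta^2\delta\rceil\le2\zeta^2\delta$. The times visited form the new interval.

Let $E$ be the set just retired. Some $Y'\subseteq E$ is the trace on $E$ of a fraction at least $(2p)^{|Y'|}(1+2p)^{-|E|}$ of the differing sets. Add $Y'$ to $Y$, and keep in $\mathcal Z$ only the sets with this trace. With the new classes, this is a window. The value has been multiplied by at least $\zeta^2e^{-2p|E|}$.

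**Accounting.** The classes present at the starts of rounds form a tree under inclusion, with at most $1/\gamma$ leaves. So at most $1/(100\varepsilon)+1/\gamma$ rounds are completed, and the process stops. Every window has value at least

$$\exp\Big(-27\varepsilon r\big(\tfrac1{100\varepsilon}+\tfrac1\gamma+1\big)-\tfrac{2r}{100}\Big)\ge e^{-0.3r},$$

as required.

**Conclusion.** The time $u^*$ lies in all the intervals. Consider a completed round, with the quantities $u,\mathcal Z,\delta,\eta$ of its Stage 2. The families $F_u$ and $F_{u^*}$ differ on at most $2\zeta^2\delta$ members of $\mathcal Z$. Call a vertex *spoiled* if, for some round, it lies in more than $\eta/2$ of them. A round spoils at most $512rk\zeta/\gamma^2$ vertices. So at least $k/200$ retired vertices are unspoiled.

Two unspoiled twins of $F_{u^*}$ are close in every round in which they share a class. Suppose that at least $\gamma k$ retired, unspoiled vertices were pairwise twins. They start in one class, and none is deleted in a Stage 1. By (6), they stay in one class after every round, so none is retired. This is a contradiction. ∎

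### 6.3 Simple and Primitive Groups

**Lemma 5** *Let $R$ be a proper subgroup of a non-abelian simple group $\Sigma$. Then $w(\Sigma,\Sigma/R)$ is $\Omega(k\log(1+\rho(R)))$ if $\Sigma=\mathrm{Alt}(k)$ with $k\ge7$, and $\Omega(\log|\Sigma|)$ otherwise.*

*Proof.* We use Lemma 3 throughout. We may assume that $|\Sigma|$ is large.

*Non-alternating groups.* By F3 and Lemma 3(b), only classical groups of dimension $m\ge14$ remain. If the natural module is over $\mathbb F_q$, then $\Sigma$ contains a central quotient of $\mathrm{SL}(\ell,q)$ with $\ell=\lfloor m/2\rfloor-1$, and $\log|\Sigma|=O(\ell^2\log q)$. Take a non-trivial orbit of this subgroup, and then a primitive quotient, which is $\mathrm{PSL}(\ell,q)$. By F4 and duality, we may assume that it acts on the $j$-dimensional subspaces, where $j\le\ell/2$.

Along a sweep, the span of the current subspaces goes from dimension $0$ to $\ell$, by jumps of at most $\ell/2$. At some time its dimension lies in $[\ell/4,3\ell/4]$. This span, and hence the current set, has at least $q^{3\ell^2/16}$ images.

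*Alternating groups.* If $R$ preserves a set, then $\Sigma/R$ maps onto the sets of that size. So Theorem 4 applies if $R$ has a support, or preserves a set of size between $k^{1/3}$ and $k-k^{1/3}$. Otherwise $R$ has an orbit $O$ with small complement, and $R'=R\cap\mathrm{Alt}(O)$ is proper in $\mathrm{Alt}(O)$ and normal in $R$. It suffices to show that $\mathrm{Alt}(O)/R'$ has width $\Omega(k\log k)$.

If $R$ is primitive on $O$, then $|R'|\le4^k$. This follows from F2, or from $R'=1$ when $R$ induces at least $\mathrm{Alt}(O)$. Lemma 3(b) then concludes.

Otherwise $\mathrm{Alt}(O)/R'$ maps onto the partitions of $O$ into $a\ge2$ parts of size $b\ge2$. If $b\le\sqrt k$, there are $(ab)!/(b!^a\,a!)=k^{\Omega(k)}$ of them. If $b>\sqrt k$, form $\lfloor a/2\rfloor$ disjoint pairs of parts of one partition, and pin a vertex in each part. Let a copy of $\mathrm{Alt}(2b-2)$ act on the unpinned vertices of each pair. The orbit of the partition is a product of $\lfloor a/2\rfloor$ actions on $(b-1)$-subsets. Lemma 3(c) and Theorem 4 give width $\Omega(ab\log b)$. ∎

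**Lemma 6** *For every $Q\le\mathrm{Sym}(t)$, we have $\log|Q|=O\big(w(Q,2^{[t]})+t\big)$.*

*Proof.* Take a maximal chain of block systems in each orbit. This gives a $Q$-invariant forest with leaves $[t]$, in which the stabilizer of each inner node is primitive on its children.

List the inner nodes, parents first. Let the $j$-th have $m_j$ children, so that $\sum m_j\le2t$. Let $Q_j$ be the subgroup fixing every child of the first $j$ nodes. Then $Q_j$ is the kernel of $Q_{j-1}$ on the children of node $j$, and $Q_{j-1}/Q_j$ is subnormal in a primitive group of degree $m_j$. By F2, either it has order at most $4^{m_j}$, or it contains $\mathrm{Alt}(m_j)$ with $m_j\ge5$. Call $j$ *large* in the second case.

For each node, define sets $Z^-,Z^+$ of leaves below it, with $|Z^+|=|Z^-|+1$. For a leaf, take the empty set and the leaf. For a node with $m$ children, $Z^-$ uses the set $Z^+$ of $\lfloor m/2\rfloor$ children and the set $Z^-$ of the others. Its set $Z^+$ does the same with $\lfloor m/2\rfloor+1$ children. These sizes agree between siblings. Let $Z$ be the union of the sets $Z^-$ of the roots.

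For large $j$, send each member of $Q_{j-1}Z$ to the set of children of node $j$ that it meets most. This map is equivariant and constant on $Q_j$-orbits. Its values have size $\lfloor m_j/2\rfloor$ or $\lfloor m_j/2\rfloor+1$. Lemma 3 and Theorem 4 give

$$w(Q_{j-1},Q_{j-1}Z)\ge w(Q_j,Q_jZ)+\Omega(m_j\log m_j).$$

For the other $j$, the same holds without the last term. Sum over $j$, and use $\log|Q|\le4t+\sum_{j\text{ large}}m_j\log m_j$. ∎

For a primitive group $P$, write $w(P)$ for the width of its given action.

**Lemma 7** *Let $P$ be primitive, with a non-abelian minimal normal subgroup $M=\Sigma_1\times\dots\times\Sigma_t$. The product of the orders of the non-abelian composition factors of $P/M$ is $2^{O(w(P))}$.*

*Proof.* Let $d$ be the degree, and $Q$ the group induced on the $t$ simple factors. Since $M$ is transitive, $|C_P(M)|\le d$. By F5, the product in question is at most $d|Q|$.

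The stabilizer $H$ of a point $\alpha$ induces all of $Q$, which is transitive. So the projections $R_j\le\Sigma_j$ of $M\cap H$ are all proper or all full.

If they are proper, the point set $M/(M\cap H)$ maps $H$-equivariantly onto $\prod_j\Sigma_j/R_j$. Choose a point of this product differing in every coordinate from the image of $\alpha$. Its stabilizer $H'\le H$ has index at most $d$. It permutes the $2^t$ hybrids of these two points as it permutes the subsets of $[t]$.

If they are full, F5 makes $M\cap H$ a product of diagonal subgroups over the parts of an $H$-invariant partition of $[t]$. Each part has size at least 2, as $M\not\le H$. Hence $|M|\le d^2$. Choose $s=(s_j)\in M$ with $s_j=1$ for exactly one index in each part. Then $H'=C_H(s)$ has index at most $d^2$ in $H$. The points $(\prod_{j\in J}s_j)\alpha$, for $J\subseteq\{j:s_j\ne1\}$, are distinct, and $H'$ permutes them as it permutes the sets $J$. Its action on these indices determines its action on $[t]$.

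In both cases $t\le\log d$. Lemmas 3(a) and 6 give $\log(|Q|/d^2)\le O(w(P)+\log d)$. Finally $\log d\le w(P)$. ∎

### 6.4 Arbitrary Groups

Lemma 3(c) alone does not suffice, since it gains nothing when $K$ is transitive. We therefore also pass to other subgroups, and control the losses by a potential. Put $\nu(A)=2$ if the atom $A$ is normal in $G$, and $\nu(A)=1$ otherwise. Define

$$\Phi(G,\alpha)=\sum_A\nu(A)\lambda(A,\alpha).$$

In the next two lemmas, $G$ is transitive on $X$, $\alpha\in X$, and $P=G/K$ is a primitive quotient of degree $d$ with a minimal normal subgroup $M$. An atom is *outside* a subgroup if it is not contained in it.

**Lemma 8** *There is an absolute $c_0>0$ with the following property. If $M$ is non-abelian and $0<c\le c_0$, some proper subgroup $G'$ satisfies $a(G')\le a(G)$ and*

$$w(G,X)-c\,\Phi(G,\alpha)\ \ge\ w(G',G'\alpha)-c\,\Phi(G',\alpha).\tag{7}$$

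*Proof.* By Lemma 3(c), $G'=K$ works whenever the atoms outside $K$ have total weight $O(w(G,X/K))$ at $\alpha$. Note that $w(P)\le w(G,X/K)$.

Let $G_1$ be the preimage of $M$, and $t$ the number of simple factors of $M$. Let $\lambda_{\rm in}$ be the total weight at $\alpha$ of the atoms of $G_1$ outside $K$. Let $\lambda_{\rm out}$ be that of the atoms outside $G_1$. Lemma 7 gives $\lambda_{\rm out}=O(w(P))$.

*Case $t\ge2$.* The atoms counted in $\lambda_{\rm in}$ are normal in $G_1$ but not in $G$. Hence

$$\Phi(G_1,\alpha)\ge\Phi(G,\alpha)+\lambda_{\rm in}-2\lambda_{\rm out}.$$

So $G_1$ works if $\lambda_{\rm in}\ge2\lambda_{\rm out}$, and $K$ works otherwise.

*Case $t=1$ and $G_1\ne G$.* If $\lambda_{\rm out}=0$, then $G_1$ works. Otherwise $C_P(M)\ne1$ by F5. This normal subgroup is transitive, so $M$ is regular. Then $\lambda_{\rm in}\le\log d\le w(P)$, and $K$ works.

*Case $G_1=G$.* Now $P$ is simple. Let $A$ be the atom outside $K$, and let $R<P$ be the stabilizer of the orbit $K\alpha$. By Lemma 5, $K$ works unless $P=\mathrm{Alt}(k)$ with $k$ large and $\rho(R)<\rho(A,\alpha)$. In that case $R$ has a support $J\ne\varnothing$, and $A[J]$ moves $\alpha$.

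Take $G'=G^J$, so that $a(G')=a(G)$ and $G'\alpha=K\alpha$. The kernel of $G'$ on this orbit does not contain $A[J]$, so it lies in $K$ by Lemma 1. By Lemma 2 applied to $G'$, the atom $A[J]$ has full weight at $\alpha$. Thus

$$\Phi(G,\alpha)-\Phi(G',\alpha)\le2\big(\lambda(A)-\lambda(A[J])\big)=O(|J|\log k).$$

On the other hand, $R$ preserves $J$, so Lemma 3(a,b) gives

$$w(G,X)-w(G',G'\alpha)\ge\log|P:R|\ge\log\binom k{|J|}\ge\tfrac23|J|\log k.\qquad∎$$

**Lemma 9** *Let $M$ be abelian, and let $G'$ be the stabilizer of a block. Then $a(G')=a(G)/d$. For an absolute constant $C_1$, some $\beta\in X$ satisfies*

$$\Phi(G',\beta)\ge\sum_{A\le K}\nu(A)\lambda(A,\alpha)+\sum_{A\not\le K}\nu(A)\lambda(A)-C_1\log d,$$

*where the sums and $\nu$ refer to $G$.*

*Proof.* Identify the blocks with the vector space $M$, on which $G'/K\cong P/M$ acts linearly and faithfully. This gives $a(G')=a(G)/d$. By Lemma 1, the atoms of $G$ and of $G'$ outside $K$ correspond, with the same heads and the same normality.

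Choose $\beta\in X$ uniformly at random. The first sum is unchanged when $\alpha$ is replaced by $\beta$, so the atoms inside $K$ contribute at least that much to $\Phi(G',\beta)$.

Let $B$ be an atom $A$ of $G'$ outside $K$, or one of the groups $A[J]$. Let $\Sigma$ be its head, and $z=|M:C_M(B)|$. The group $B$ acts non-trivially on $M/C_M(B)$, since otherwise its non-trivial perfect image in $\mathrm{GL}(M)$ would be abelian. The kernel of this action lies in $B^*$, so $|\Sigma|\le z^{\log z}$. The block of $\beta$ is uniform in $M$. Hence

$$\Pr[B\text{ fixes }\beta]\le1/z\le2^{-\sqrt{\log|\Sigma|}}.$$

By a union bound over $J$, an atom with head $\mathrm{Alt}(k)$, $k\ge7$, fails to have full weight with probability at most $(k+1)^{k^{1/3}}2^{-\sqrt k}$. For every type of head, the expectation of $\lambda(A)-\lambda(A,\beta)$ is therefore $O(1)$. By F1, there are $O(\log d)$ atoms outside $K$. ∎

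**Theorem 5** *For $G$ transitive on $X$ and $\alpha\in X$, we have $w(G,X)=\Omega(\Lambda(G,\alpha))$.*

*Proof.* We use induction on $|G|$ twice. In both inductions the case $|X|=1$ is trivial, as then $\Phi=0$. The first gives

$$w(G,X)\ge c_0\big(\Phi(G,\alpha)-C_1\log a(G)\big).\tag{8}$$

Indeed, for non-abelian $M$ we apply Lemma 8. For abelian $M$ we apply Lemma 9 and $w(G,X)\ge w(G',G'\beta)$. The loss $C_1\log d$ is offset by $a(G')=a(G)/d$.

Now let $P$ be primitive of degree $d$ with $M$ abelian, and let $\lambda_P$ be the total full weight of its atoms. Apply Lemma 9 to $P$ itself, and (8) to its point stabilizer. With F1, this gives

$$w(P)\ge c_0\big(\lambda_P-C_1\log a(P)\big)\ge c_0\big(\lambda_P-4C_1\log d\big).$$

Since $\log d\le w(P)$, we obtain $\lambda_P=O(w(P))$.

Consequently, for a small enough absolute $c$, inequality (7) also holds for abelian $M$, with $G'=K$. The second induction now gives $w(G,X)\ge c\,\Phi(G,\alpha)\ge c\,\Lambda(G,\alpha)$. ∎

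Apply Theorems 3 and 5 to the orbit of an attribute maximizing $\Lambda(G,i)$. This completes the proof of Theorem 1.

## 7 Answers to Questions Q1, Q2 and Q3

### 7.1 Case of Q1 (Price)

Theorem 1 says that $\log(n\,\kappa(G))=\Theta(\log n+\Lambda(G))$. Table 1 lists some instances.

| Attributes | Group | $\Lambda(G)$ | $\kappa(G)$ |
|---|---|---|---|
| Pixels of a periodic square image | translations and symmetries of the square | $0$ | $n^{O(1)}$ |
| All subsets of $[k]$ | $\mathrm{Sym}(k)$ | $\Theta(k\log k)$ | $n^{\Theta(\log\log n)}$ |
| Points of $\mathbb F_2^m$ | affine group | $\Theta(m^2)$ | $n^{\Theta(\log n)}$ |
| Cells of an $a\times b$ table | $\mathrm{Sym}(a)\times\mathrm{Sym}(b)$ | $a+b$ | $2^{\Theta(a+b)}$ |
| $r$-subsets of $[k]$, $r\le k/2$ | $\mathrm{Sym}(k)$ | $k\log(1+\min(r,k^{1/3}))$ | $(1+r)^{\Theta(k)}$ |

Table 1: Optimal costs, for large $k$, $m$, $a$ and $b$.

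**Example 3 (Ex. 2 cont.)** *Split the fleet into halves, and group the pairs by their number of ships in each half. Continue inside the halves involved. The symmetrized value of the resulting tree, made binary, uses $2^{O(k)}$ evaluations. No index satisfying the axioms uses $2^{o(k)}$.* ■

### 7.2 Case of Q2 (Method)

If some index satisfying the axioms has cost $q$, then some $I^{T,G}$ has cost $(nq)^{O(1)}$. Non-linearity, adaptivity and negative coefficients thus bring at most a polynomial saving, for every group.

Consider in particular the automorphism group of a tree whose nodes at level $l$ have $m_l\ge2$ children. The atoms moving a leaf correspond to its ancestors with at least five children, and have weight $m_l$ when $m_l\ge7$. So $\log(n\,\kappa(G))=\Theta(\sum_lm_l)$. On unrestricted games, the count $2\prod_l2^{m_l-1}$ per attribute of Labreuche and Fossier [2018] is therefore optimal in the same polynomial sense.

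For additive indices, the lower bound already holds on monotone games. Indeed, Theorem 3 uses only games $v$ with values in $\{0,1\}$. For these, $v+v_0$ is monotone, where $v_0(S)=|S|$. The index $v\mapsto I(v+v_0)-I(v_0)$ inherits **EFF** and **SYM**. It inherits **NA** by additivity, after splitting off the term of $v_0$ that belongs to the null attribute.

### 7.3 Case of Q3 (Tractability)

A family of groups admits indices of polynomial cost satisfying the axioms if and only if $\Lambda(G)=O(\log n)$. This includes all solvable groups, for which $\Lambda(G)=0$. By F1, applied to successive primitive quotients, it also includes all groups whose non-abelian composition factors have bounded order.

## 8 Conclusion and Perspectives

We have determined, up to a polynomial, the number of black-box evaluations that any group of symmetries imposes on an exact, efficient and null-respecting explanation. Trees of criteria suffice to reach this cost, even when the attributes have no natural hierarchy.

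The constants are not optimized. We count evaluations only, and not the time needed to build the tree and the coefficients of the index. The lower bound does not concern approximation by sampling, or algorithms that inspect the model. Whether it holds for non-additive indices defined only on monotone models remains open.

## References

[Anderson and Dawar, 2017] M. Anderson and A. Dawar. On symmetric circuits and fixed-point logics. *Theory of Computing Systems*, 60:521–551, 2017.

[Babai *et al.*, 1982] L. Babai, P. J. Cameron, and P. P. Pálfy. On the orders of primitive groups with restricted nonabelian composition factors. *J. Algebra*, 79:161–168, 1982.

[Besner, 2020] M. Besner. Values for level structures with polynomial-time algorithms, relevant coalition functions, and general considerations. MPRA Paper 101464, 2020.

[Brouwer *et al.*, 1989] A. E. Brouwer, A. M. Cohen, and A. Neumaier. *Distance-Regular Graphs*. Springer, 1989.

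[Crabbé and van der Schaar, 2023] J. Crabbé and M. van der Schaar. Evaluating the robustness of interpretability methods through explanation invariance and equivariance. arXiv:2304.06715, 2023.

[Dixon and Mortimer, 1996] J. D. Dixon and B. Mortimer. *Permutation Groups*. Springer, 1996.

[Glasby *et al.*, 2018] S. P. Glasby, C. E. Praeger, K. Rosa, and G. Verret. Bounding the composition length of primitive permutation groups and completely reducible linear groups. arXiv:1712.05520, 2018.

[Guralnick *et al.*, 2017] R. M. Guralnick, A. Maróti, and L. Pyber. Normalizers of primitive permutation groups. *Adv. Math.*, 310:1017–1063, 2017.

[Kubena and Franek, 2012] A. A. Kubena and P. Franek. Symmetries of quasi-values. arXiv:1207.4738, 2012.

[Kupavskii and Zakharov, 2024] A. Kupavskii and D. Zakharov. Spread approximations for forbidden intersections problems. *Adv. Math.*, 445, 2024.

[Labreuche, 2022] C. Labreuche. Explanation with the Winter value: Efficient computation for hierarchical Choquet integrals. *Int. J. Approximate Reasoning*, 151, 2022.

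[Labreuche and Fossier, 2018] C. Labreuche and S. Fossier. Explaining multi-criteria decision aiding models with an extended Shapley value. In *IJCAI*, 2018.

[Liebeck, 1984] M. W. Liebeck. On minimal degrees and base sizes of primitive permutation groups. *Arch. Math.*, 43:11–15, 1984.

[Luks, 1982] E. M. Luks. Isomorphism of graphs of bounded valence can be tested in polynomial time. *J. Comput. System Sci.*, 25:42–65, 1982.

[Owen, 1977] G. Owen. Values of games with a priori unions. In *Essays in Mathematical Economics and Game Theory*, pages 76–88. Springer, 1977.

[Pago, 2021] B. Pago. Choiceless computation and symmetry: Limitations of definability. In *CSL*, 2021. arXiv:2401.07147.

[Praeger and Saxl, 1980] C. E. Praeger and J. Saxl. On the orders of primitive permutation groups. *Bull. London Math. Soc.*, 12:303–307, 1980.

[Pyber, 1993] L. Pyber. Asymptotic results for permutation groups. In *Groups and Computation*, DIMACS Series 11, pages 197–219, 1993.

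[Rashid *et al.*, 2026] M. Rashid, E. G. Amparore, E. Ferrari, and D. Verda. ShapBPT: Image feature attributions using data-aware binary partition trees. arXiv:2602.07047, 2026.

[Scott, 1980] L. L. Scott. Representations in characteristic $p$. In *Proc. Sympos. Pure Math.* 37, pages 319–331, 1980.

[Shapley, 1953] L. S. Shapley. A value for $n$-person games. In *Contributions to the Theory of Games II*, pages 307–317. Princeton University Press, 1953.

[Uribarri and Matakos, 2026] G. Uribarri and A. Matakos. The price of exact Shapley values: Lower bounds by interaction order, deterministic rules, and ArraySHAP. arXiv:2612.00325, 2026.

[Weber, 1988] R. J. Weber. Probabilistic values for games. In *The Shapley Value*, pages 101–119. Cambridge University Press, 1988.

[Wielandt, 1939] H. Wielandt. Eine Verallgemeinerung der invarianten Untergruppen. *Math. Z.*, 45:209–244, 1939.

[Winter, 1989] E. Winter. A value for cooperative games with levels structure of cooperation. *Int. J. Game Theory*, 18:227–240, 1989.

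[Zhou *et al.*, 2026] X. Zhou, C. Xiao, and Y. Weng. Owen-based semantics and hierarchy-aware explanation (O-Shap). arXiv:2602.17107, 2026.
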